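# The sample complexity of near-maximal excluding ellipsoids under Schatten penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ME² algorithm of Metzler et al. surrounds a minority example with an ellipsoid of matrix $M\succeq I$ that excludes the majority class. It keeps this ellipsoid large by penalizing $\|M-I\|_F$. We determine how rare any learner can make false alarms, and how the answer depends on the penalty. We fix the radius and assume that some ellipsoid excludes the majority class almost surely. The learner may spend $1+\theta$ times the least penalty of such an ellipsoid, measured in the Schatten $q$-norm. For all $1\le q<\infty$ and $0<\theta\le1$, the minimax false-alarm probability with $n$ negative examples in $\mathbb R^d$ is $\min\{1,D/n\}$ up to universal constants, where

$$D=\min\Big\{d^2,\ 1+\frac{d}{\theta^2+(1+\theta)^{q-1}-1}\Big\}.$$

We also obtain the optimal dependence on the confidence level. A rescaled hard-margin ME² attains the optimal expected error for the Frobenius penalty. Up to constants, no norm is harder than the trace norm.

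## 1. Introduction

In fraud detection and other imbalanced problems, a small rate of false alarms can outnumber all the true positives. Metzler et al. [17] address this with ME², which learns around each positive example an ellipsoid that excludes the negatives. A tiny ellipsoid would do so trivially, so its matrix $M$ is held close to the identity by a Frobenius penalty. Using uniform stability [6], they bound the difference between the true and empirical hinge losses by a quantity of order $n^{-1/2}$ that grows as the regularization weakens. They interpret this as a guarantee that new negatives are excluded.

We ask how strong such a guarantee can be, over all algorithms and all Schatten penalties. We study the probability of a false alarm directly, with the radius fixed and with the penalty required to be nearly optimal.

Three lines of work bear on this question. First, the bounds obtainable from uniform stability are now known up to constants [10,18]. For ME² they control the hinge loss, which does not bound the false-alarm probability. Second, parameter counting gives the rate $d^2/n$ through the scenario approach to convex programs [7], in line with the quadratic VC dimension of ellipsoids [2]. This is the best earlier bound we know for our problem that is independent of the scale of the data. Third, margin bounds [12,15,22] and metric learning bounds [8,14,20] use norms of the matrix and of the data. For instance, the sharp SVM bound of Hanneke and Kontorovich [12] depends on a radius-to-margin ratio, which here can be arbitrarily large in dimension two.

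Let $1+\theta$ be the permitted ratio between the learner's penalty and the best one, with $0<\theta\le 1$. For the Schatten $q$-norm, $1\le q<\infty$, put

$$\gamma=\theta^2+(1+\theta)^{q-1}-1,\qquad D=\min\{d^2,\ 1+d/\gamma\}.\tag{1}$$

This quantity has three regimes.

| Exponent | Order of $D$ |
|---|---|
| $1\le q\le1+\theta$ (includes the trace norm) | $\min\{d^2,\ d/\theta^2\}$ |
| $1+\theta\le q\le1+1/\theta$ (includes the Frobenius norm) | $\min\{d^2,\ d/((q-1)\theta)\}$ |
| $q\ge1+1/\theta$ | $1+d(1+\theta)^{-q}$ |

Assuming that some ellipsoid excludes the negatives almost surely, we prove four results.

1. No learner achieves a worst-case false-alarm probability of smaller order than $\min\{1,D/n\}$.
2. This order is attained. At confidence $1-\delta$, with $\delta\le1/4$, the optimal order is $\min\{1,(D+\ln(1/\delta))/n\}$.
3. Every norm admits the rate of the first row. The trace norm, a usual device for reducing complexity, is therefore the hardest norm for this problem up to constants.
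4. With a fixed radius, ME² needs order $d^2$ negatives in the worst case, for every regularization parameter. Multiplying $M-I$ by $1+\theta$ in its hard-margin version gives the optimal order $\min\{d^2,d/\theta\}$.

A factor $1/(q-1)$ for $q\le2$ is familiar from the strong convexity of Schatten norms [14], and the order $d/\theta^2$ from sketches of quadratic forms [4]. To our knowledge, the characterization (1) is new.

Section 2 formulates the problem and introduces two convex programs. Section 3 derives the upper bounds, and Section 4 the matching lower bounds. Section 5 concludes.

## 2. Near-maximal excluding ellipsoids

### 2.1. Problem formulation

Place the positive example at the origin and scale the radius to one. For $W=M-I\succeq0$ and a distribution $P$ of negatives, let

$$E(W)=\{x:x^\top(I+W)x<1\},\qquad \operatorname{err}_P(W)=P(E(W)).$$

Given a norm on symmetric matrices, define

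$$\operatorname{opt}(P)=\inf\{\|W\|:W\succeq0,\ \operatorname{err}_P(W)=0\}.$$

Unless stated otherwise, the norm is $\|W\|_q=(\operatorname{tr}|W|^q)^{1/q}$. We write $r=q-1$, and $|x|$ for the Euclidean norm of a vector.

**We consider only distributions with $\operatorname{opt}(P)<\infty$.** This holds, for example, whenever the support of $P$ avoids the origin. For a finite list $S$, let $\operatorname{opt}(S)$ be the least norm of a matrix $W\succeq0$ that excludes all its points. It is nondecreasing in $S$, and $\operatorname{opt}(S)\le\operatorname{opt}(P)$ almost surely when $S\sim P^n$.

**Definition 1.** A possibly randomized learner is *$\theta$-admissible* if, for every $P$, its output $W\succeq0$ on $S\sim P^n$ satisfies $\|W\|\le(1+\theta)\operatorname{opt}(P)$ almost surely.

With the radius fixed, ME² minimizes

$$\frac1n\sum_i[1-x_i^\top(I+W)x_i]_++\lambda\|W\|_F^2 .$$

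Its solution is positive semidefinite [17]. Comparison with a matrix of zero loss gives $\|W\|_F\le\operatorname{opt}(S)$. It is thus admissible for $q=2$, for every $\theta$ and every $\lambda>0$.

A point with $|x|\ge1$ is excluded by every $W\succeq0$. We call it *far* and omit it from all constraints. For any other point, put $z=x/\sqrt{1-|x|^2}$. Then $W$ excludes $x$ exactly when $z^\top Wz\ge1$. We identify $x$ with $z$ from now on.

### 2.2. Two programs and their dual solutions

For $q>1$ and $\rho\ge0$, consider

$$\min_{W=W^\top}\ \Phi(W)=\tfrac1q\|W\|_q^q-\rho\operatorname{tr}W\qquad\text{s.t. } z_i^\top Wz_i\ge1\ \ \forall i.\tag{2}$$

The case $q=2$, $\rho=0$ is hard-margin ME². For an arbitrary norm and $\kappa>0$, we also use a log-determinant term, as in [9]:

$$\min_{W\succ0}\ \|W\|-\kappa\ln\det W\qquad\text{s.t. } z_i^\top Wz_i\ge1\ \ \forall i.\tag{3}$$

Both objectives are strictly convex with compact sublevel sets, so each program has a unique solution when $\operatorname{opt}(S)<\infty$. Since the constraints are affine, there are multipliers $a_i\ge0$ with $a_i(z_i^\top Wz_i-1)=0$ such that $G=\sum_i a_iz_iz_i^\top$ satisfies

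$$W=(\rho I+G)^{1/r}\ \text{ in (2)},\qquad G=V-\kappa W^{-1}\ \text{ in (3)}.\tag{4}$$

Here $V$ is a subgradient of the norm at $W$. The first identity comes from $\nabla\Phi(W)=\operatorname{sign}(W)|W|^r-\rho I$, and it shows that the solution of (2) is positive semidefinite.

**Lemma 1.** *Suppose that $\operatorname{opt}(S)\le1$. In both programs, $\alpha:=\sum_i a_i=\langle G,W\rangle\le1$. Moreover,*

$$\|W\|_q^q\le1+\rho\, d^{r/q}\|W\|_q\ \text{ in (2)},\qquad \|W\|\le1+\kappa d\ \text{ in (3)}.$$

*Proof.* Let $W^*\succeq0$ exclude $S$, with norm at most one. Complementary slackness and feasibility give $\alpha=\langle G,W\rangle\le\langle G,W^*\rangle$.

In (2), Hölder's inequality gives $\alpha\le\|G\|_{q/r}$. The matrices $G$ and $W$ commute, and $G^{1/r}\preceq W$. Hence

$$\alpha^{q/r}\le\operatorname{tr}G^{1+1/r}\le\langle G,W\rangle=\alpha,$$

so $\alpha\le1$. Finally, $\operatorname{tr}W^q=\alpha+\rho\operatorname{tr}W$ and $\operatorname{tr}W\le d^{r/q}\|W\|_q$.

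In (3), $\alpha\le\langle V,W^*\rangle\le1$ and $\alpha=\|W\|-\kappa d$. ∎

## 3. Generalization guarantees

### 3.1. Leave-one-out stability

We count the points that fall deep inside the ellipsoid when they are left out of the sample. Bounding such errors through dual variables is classical for kernel methods [22]. To treat every exponent without a bound on the data, we need the following matrix inequality.

**Lemma 2.** *Let $H\succ0$, $\beta>0$ and $t\ge0$, with $t\,z^\top H^{-1}z<1$. Then*

$$z^\top(H-tzz^\top)^\beta z\ \ge\ (1-t\,z^\top H^{-1}z)^{2\beta}\ z^\top H^\beta z .$$

*Proof.* Assume $z\ne0$. Put $H_t=H-tzz^\top\succ0$ and $f(t)=z^\top H_t^\beta z$. Let $h_j$ be the eigenvalues of $H_t$, and $\zeta_j$ the coordinates of $z$ in an orthonormal eigenbasis. The Daleckii–Krein formula [5, Section V.3] gives

$$f'(t)=-\sum_{j,k}\frac{h_j^\beta-h_k^\beta}{h_j-h_k}\,\zeta_j^2\zeta_k^2,$$

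where the quotient means the derivative if $h_j=h_k$. Each quotient equals $\beta\xi^\beta/\xi$ for some $\xi$ between $h_j$ and $h_k$. It is therefore at most $\beta(h_j^\beta/h_k+h_k^\beta/h_j)$. Summing,

$$(\ln f)'(t)\ge-2\beta\,z^\top H_t^{-1}z=2\beta\,(\ln\det H_t)'.$$

Integrate, and use $\det H_t/\det H=1-t\,z^\top H^{-1}z$. ∎

Let $W^{(i)}$ be the solution computed without point $i$. Define

$$u_i=1-z_i^\top W^{(i)}z_i,\qquad N(\eta)=\#\{i:u_i>\eta\}.$$

**Lemma 3.** *Suppose that $\operatorname{opt}(S)\le1$ and $0<\eta<1$. In both programs, $N(\eta)\le d(d+1)/2$. Moreover, with $0^{-q/r}=\infty$,*

$$N(\eta)\le\Big(2+\frac8{r\eta}\Big)\min\{d,\rho^{-q/r}\}\ \text{ in (2)},\qquad N(\eta)\le\frac1{\kappa\eta}\ \text{ in (3)}.$$

*Proof.* If $a_i=0$, then $W$ satisfies the optimality conditions without point $i$, so $u_i\le0$. By Carathéodory's theorem for cones, $G$ can be represented using at most $d(d+1)/2$ of the active points. This proves the first bound, which is the classical one [7].

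Now fix $i$ with $u_i>\eta$, and write $z,a,u,W'$ for $z_i,a_i,u_i,W^{(i)}$. Then $a>0$ and $z^\top Wz=1$. Since $W'$ satisfies all the other constraints,

$$\langle G,W'-W\rangle=\sum_j a_j(z_j^\top W'z_j-1)\ge-au.\tag{5}$$

*Program (2).* Put $H=\rho I+G$ and $\tau_j=a_jz_j^\top H^+z_j$, where $H^+$ is the pseudoinverse. These numbers are ridge leverage scores [3]. We claim that

$$1/\tau_i\le2+8/(ru).\tag{6}$$

This is clear if $\tau_i\ge1/2$. Otherwise, $H-2azz^\top$ is positive definite on the range of $H$, which contains $z$. Let $\widetilde W=(H-2azz^\top)^{1/r}$, so that $\nabla\Phi(\widetilde W)=G-2azz^\top$. Using convexity at $\widetilde W$ and at $W$, and then (5),

$$\begin{aligned}0\ge\Phi(W')-\Phi(W)&\ge\langle G-2azz^\top,W'-\widetilde W\rangle+\langle G,\widetilde W-W\rangle\\&\ge-au-2a\,(1-u-z^\top\widetilde Wz).\end{aligned}$$

Thus $z^\top\widetilde Wz\le1-u/2$. Lemma 2, applied on the range of $H$, gives $z^\top\widetilde Wz\ge(1-2\tau_i)^{2/r}$. Hence

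$$1-2\tau_i\le e^{-ru/4}\le(1+ru/4)^{-1},$$

which is (6). It follows that $N(\eta)\le(2+8/(r\eta))\sum_j\tau_j$.

We have $\sum_j\tau_j=\operatorname{tr}(GH^+)\le d$. If $\rho>0$, then $H\succeq\rho I$ and $W\succeq\rho^{1/r}I$, so Lemma 1 also gives

$$\operatorname{tr}(GH^{-1})\le\rho^{-1}\operatorname{tr}G\le\rho^{-q/r}\langle G,W\rangle\le\rho^{-q/r}.$$

*Program (3).* Let $G'$ be the dual matrix of $W'$, and put $\Delta=W-W'$. Feasibility of $W$ gives $\langle G',\Delta\rangle\ge0$. By (4), (5) and the monotonicity of subgradients,

$$au\ge\langle G-G',\Delta\rangle\ge\kappa\langle W'^{-1}-W^{-1},\Delta\rangle=\kappa\|W^{-1/2}\Delta W'^{-1/2}\|_F^2\ge\kappa u^2 .$$

The last step holds because $u=z^\top\Delta z$, while $W^{1/2}z$ and $W'^{1/2}z$ have length at most one. Hence $a>\kappa\eta$, and $\sum_j a_j\le1$ finishes the proof. ∎

We now choose the parameters.

**Proposition 1.** *Let $0<\theta\le1$. Set $D_0=\min\{d(d+1)/2,\ 304\,d/\gamma\}$ for the Schatten $q$-norm, or $D_0=\min\{d(d+1)/2,\ 8d/\theta^2\}$ for an arbitrary norm. For each $s\ge0$ there is an order-invariant rule $A_s$, defined on lists with $\operatorname{opt}(S)\le s$, such that*

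- *$A_s(S)\succeq0$ and $\|A_s(S)\|\le(1+\theta)s$;*
- *$A_s(S\setminus i)$ fails to exclude point $i$ for at most $D_0$ indices $i$.*

*Proof.* If $s=0$, all points are far and we return zero. Otherwise, multiplying every $z_i$ by $\sqrt s$ and the output by $s$ reduces the problem to $s=1$. We return $W/(1-\eta)$, where $W$ solves one of the two programs. This rule makes $N(\eta)$ leave-one-out errors, and we apply Lemmas 1 and 3.

*Case 1: an arbitrary norm, or $r<\theta$.* Use (3) with $\kappa=\theta/(2d)$ and $\eta=\theta/4$. The output has norm at most $(1+\theta/2)/(1-\theta/4)\le1+\theta$, and $N(\eta)\le8d/\theta^2$. When $r<\theta$, Bernoulli's inequality gives $\gamma\le\theta^2+r\theta\le2\theta^2$, so $N(\eta)\le16d/\gamma$.

*Case 2: $r\ge\theta$ and $(1+\theta)^q\le16$.* Use (2) with $\rho=0$ and $\eta=\theta/(1+\theta)$. The output has norm at most $1+\theta$, and

$$N(\eta)\le d\,\big(2+16/(r\theta)\big).\tag{7}$$

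Here $\gamma\le16$ and $\gamma\le\theta^2+r\theta(1+\theta)^r\le17r\theta$. Thus $N(\eta)\le304\,d/\gamma$.

*Case 3: $(1+\theta)^q>16$.* Then $q>4$. Put $X=(1+\theta)(1-1/q)$, so that $X^q\ge(1+\theta)^q/4>4$. Use (2) with $\eta=1/q$ and $\rho=X^rd^{-r/q}/2$.

If $\|W\|_q>X$, Lemma 1 would give $\|W\|_q^q\le1+\|W\|_q^q/2$, contradicting $X^q>4$. So the output has norm at most $X/(1-1/q)=1+\theta$. Since $q/r<4/3$ and $\gamma\le(1+\theta)^q$,

$$N(\eta)\le(2+8q/r)\,2^{q/r}dX^{-q}\le140\,d(1+\theta)^{-q}\le140\,d/\gamma.\qquad∎$$

### 3.2. Generalization bound

The learner does not know $s$, so we take it from a separate block of the sample. We then use the forward and reverse martingale argument of Aden-Ali et al. [1], adapted to rules that are only partially defined.

**Theorem 1.** *There is a universal constant $C$ with the following property. For all $n,d\ge1$, $1\le q<\infty$ and $0<\theta\le1$, some $\theta$-admissible learner satisfies $\mathbb E\operatorname{err}_P\le CD/n$ for every $P$ with $\operatorname{opt}(P)<\infty$. For each $0<\delta\le1/4$, some $\theta$-admissible learner satisfies, for every such $P$,*

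$$\operatorname{err}_P\le C\,\frac{D+\ln(1/\delta)}n\qquad\text{with probability at least }1-\delta .$$

*Both statements hold for an arbitrary norm with $\min\{d^2,d/\theta^2\}$ in place of $D$.*

*Proof.* For $n<6$, return zero. Otherwise let $h=\lfloor n/6\rfloor$.

First fix $s$, and let $S_t$ be the first $t$ points of an i.i.d. sequence. All sums below run over $h\le t<2h$. Let $I_t$ indicate that $\operatorname{opt}(S_t)\le s$ and that $A_s(S_t)$ fails to exclude point $t+1$. Put $e_t=\mathbb E[I_t\mid S_t]$ and $I'_t=I_t\mathbf 1\{\operatorname{opt}(S_{t+1})\le s\}$. The sequence $\operatorname{opt}(S_t)$ crosses $s$ at most once, so $\sum I_t\le1+\sum I'_t$.

Condition on the unordered list $S_{t+1}$ and on all later points. This determines $I'_{t+1},I'_{t+2},\dots$, and by Proposition 1 it leaves $I'_t=1$ with probability at most $D_0/h$. Iterating,

$$\mathbb E\,e^{\sum I_t}\le e\,\big(1+(e-1)D_0/h\big)^h\le e^{2D_0+1}.$$

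In the forward direction, $\mathbb E[e^{-I_t}\mid S_t]\le e^{-e_t/2}$, so $\mathbb E\,e^{\sum(e_t/2-I_t)}\le1$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,e^{\sum e_t/4}\le e^{D_0+1/2}.\tag{8}$$

Now take three disjoint blocks of size $2h$ from the sample. Of the first two, the block with the larger value of $\operatorname{opt}$ supplies that value as $s$, with ties broken by position. The other block supplies the $h$ candidates $A_s(S_t)$. All candidates meet the penalty requirement, since $s\le\operatorname{opt}(P)$ almost surely.

Let $\bar e$ be their average error. For each of the two possible assignments, apply (8) conditionally on the block that supplies $s$. Adding the two bounds gives $\mathbb E\,e^{h\bar e/4}\le e^{D_0+2}$. By Jensen's inequality, a uniformly chosen candidate has expected error at most $4(D_0+2)/h$. This proves the first statement.

By Markov's inequality, $\bar e\le4(D_0+2+\ln(3/\delta))/h$ with probability at least $1-\delta/3$. Draw $L=\lceil\log_2(3/\delta)\rceil$ candidates independently. With probability at least $1-\delta/3$, one of them has error at most $2\bar e$. Return the one with the fewest errors on the third block. Multiplicative Chernoff bounds and a union bound show that, outside a further event of probability $\delta/3$, its error is $O(\bar e+\ln(6L/\delta)/h)$. ∎

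## 4. Lower bounds

### 4.1. Two facts about random directions

Call a uniform element of $\{\pm d^{-1/2}\}^d$ a *random direction*. We show that excluding nearly all directions costs as much as the identity matrix, whereas most of a small random set of directions can be excluded for less.

The first fact is standard (see [13]). We include its short proof. Put $c_0=1/324$.

**Lemma 4.** *If $\|W\|_q<d^{1/q}$ and $v$ is a random direction, then $\Pr(v^\top Wv<1)\ge c_0$.*

*Proof.* Hölder's inequality gives $\operatorname{tr}W<d$. The variable $Y=v^\top Wv-\operatorname{tr}W/d$ is a centered polynomial of degree two in independent signs. If $Y\equiv0$, we are done. Otherwise, Bonami's lemma [19, Chapter 9] gives $\mathbb EY^4\le81(\mathbb EY^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,

$$\frac{\mathbb EY^2}{81}\le(\mathbb E|Y|)^2=4(\mathbb EY_-)^2\le4\,\mathbb EY^2\,\Pr(Y<0).\qquad∎$$

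**Lemma 5.** *There is a universal $c_1\in(0,1/16]$ with the following property. For every integer $1\le m\le c_1\min\{d^2,d/\gamma\}$ there is a number $s$ with $(1+\theta)s<d^{1/q}$ such that, for independent random directions $v_1,\dots,v_m$, with probability at least $3/4$ some $W\succeq0$ with $\|W\|_q\le s$ excludes all but at most $c_0m/8$ of them.*

*Proof.* Put $k=m/d$. Then $k\gamma\le c_1$, and $d\ge4$.

If $k\le1/4$, take the orthogonal projection onto the span of the $v_j$, and let $s=m^{1/q}$. This excludes every $v_j$, and

$$(1+\theta)^qm\le2(1+\gamma)m\le d/2+2c_1d<d .$$

Suppose now that $k>1/4$. Define

$$A=\sum_jv_jv_j^\top-kI,\qquad W=\frac{I+8\theta A}{1+4\theta}.$$

The inequality $v_i^\top Wv_i\ge1$ holds whenever $v_i^\top Av_i\ge1/2$. We have

$$v_i^\top Av_i=1-\frac1d+\sum_{j\ne i}\Big(\langle v_i,v_j\rangle^2-\frac1d\Big).$$

Given $v_i$, the summands are independent and centered, with variance at most $2/d^2$. Chebyshev's inequality gives $\Pr(v_i^\top Av_i<1/2)\le32m/d^2\le32c_1$. If $c_1\le c_0/2048$, then with probability at least $7/8$ at most $c_0m/8$ indices fail.

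It remains to bound the norm. The covariance estimate for sub-Gaussian vectors [21, Theorem 4.6.1] supplies a universal $C_0$ such that, for $k\ge1/4$, we have $\|A\|_{\rm op}\le C_0\sqrt k$ with probability at least $7/8$. On this event the eigenvalues of $8\theta A$ are at most $b=8C_0\theta\sqrt k$ in absolute value.

We have $\theta^2\le\gamma$ and $\sqrt k\le2k$. Also $r\theta\le2\gamma$, because $(1+\theta)^r-1\ge r\ln(1+\theta)\ge r\theta/2$. For $c_1$ small enough, it follows that

$$qb\le8C_0(\sqrt{c_1}+4c_1)\le\tfrac12,\qquad rb^2\le128C_0^2c_1\theta\le\theta .$$

In particular $W\succeq0$. For $|y|\le1/(2q)$ we have $(1+y)^{q-2}\le2$, so Taylor's formula gives $(1+y)^q\le1+qy+qry^2$. Since $\operatorname{tr}A=0$,

$$\|I+8\theta A\|_q^q\le d(1+qrb^2)\le d(1+\theta)^q .$$

Take $s=d^{1/q}(1+\theta)/(1+4\theta)$. Then $(1+\theta)s<d^{1/q}$, because $(1+\theta)^2<1+4\theta$. ∎

### 4.2. The hard distributions

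We give the random directions a small total mass, as in [11]. The exceptional directions of Lemma 5 must be removed from the support, and this removal may reveal information about unseen directions. A union bound of the kind used for sample compression [16] shows that the information is insufficient.

**Proposition 2.** *Let $m$ and $s$ be as in Lemma 5, with $m\ge96/c_0$. Let $0<\varepsilon\le\min\{1,c_0m/(256n)\}$. For every learner, even one that knows $s$, there is a distribution $P$ with $\operatorname{opt}(P)\le s$ for which, with probability at least $1/2$, the output satisfies*

$$\|W\|_q>(1+\theta)s\qquad\text{or}\qquad\operatorname{err}_P(W)\ge c_0\varepsilon/8 .$$

*Proof.* Draw $v_1,\dots,v_m$. Let $J$ be a largest set of indices with $\operatorname{opt}((v_j)_{j\in J})\le s$, with ties broken by a fixed rule. By Lemma 5, $|J|\ge m-c_0m/8$ with probability at least $3/4$.

Let $P$ put mass $\varepsilon/m$ on $x=v_j/\sqrt2$, that is, on $z=v_j$, for each $j\in J$. Put the remaining mass on one far point. Then $\operatorname{opt}(P)\le s$.

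Generate the sample from $n$ independent labels in $\{0,\dots,m\}$, independent of the directions, where each nonzero label has probability $\varepsilon/m$. A label $j\in J$ is displayed as $v_j$. Every other label is displayed as the far point. Let $T$ be the set of nonzero labels drawn. Since $\mathbb E|T|\le n\varepsilon$, we have $|T|\le c_0m/32$ with probability at least $7/8$.

Condition on labels with this property, on $(v_j)_{j\in T}$, and on the learner's random seed. For each $K\subseteq T$, let $W_K$ be the output when exactly the labels in $K$ are displayed as directions. These matrices are now fixed, and the actual output is $W_{T\cap J}$.

At least $m/2$ directions lie outside $T$, and they remain independent and uniform. Suppose that $\|W_K\|_q\le(1+\theta)s$. By Lemma 4 and Chernoff's bound, $W_K$ fails on at least $c_0m/4$ of these directions, except with probability $e^{-c_0m/16}$. The probability of an exception for some $K$ is at most

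$$2^{|T|}e^{-c_0m/16}\le e^{-c_0m/32}\le e^{-3}<1/8 .$$

The three favorable events hold together with probability at least $1/2$. On their intersection, an output of norm at most $(1+\theta)s$ fails on at least $c_0m/4-c_0m/8$ indices of $J$. Its error is then at least $c_0\varepsilon/8$. Averaging over the directions yields a fixed $P$. ∎

### 4.3. Results

We can now determine the optimal rates. The symbol $\asymp$ hides universal constants only.

**Theorem 2.** *Let $n,d\ge1$, $1\le q<\infty$ and $0<\theta\le1$, and let $D$ be given by (1). Then*

$$\inf_{\theta\text{-admissible learners}}\ \ \sup_{P:\ \operatorname{opt}(P)<\infty}\ \mathbb E\operatorname{err}_P\ \asymp\ \min\Big\{1,\frac Dn\Big\}.$$

*For $0<\delta\le1/4$, the least error that a $\theta$-admissible learner can guarantee with probability $1-\delta$, for all such $P$, is $\asymp\min\{1,(D+\ln(1/\delta))/n\}$.*

*Proof.* The upper bounds follow from Theorem 1.

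Let $m=\lfloor c_1\min\{d^2,d/\gamma\}\rfloor$. If $m\ge96/c_0$, then $m\asymp D$. Admissibility rules out the first alternative in Proposition 2. Taking the largest permitted $\varepsilon$ gives an error of order at least $\min\{1,D/n\}$ with probability at least $1/2$.

Otherwise $D$ is bounded by a universal constant. An admissible learner must return $W=0$ on $n$ copies of a far point, since the distribution concentrated there has $\operatorname{opt}=0$. Move mass $\varepsilon$ from that point to a nonzero point of the open unit ball. With probability $(1-\varepsilon)^n$ the new point is not drawn, and the error is then $\varepsilon$. The choice $\varepsilon=1/(2n)$ settles this case.

For any $D$, the same example with $\varepsilon=\min\{1/2,\ln(1/\delta)/(4n)\}$ has $(1-\varepsilon)^n\ge\sqrt\delta>\delta$. This gives the confidence term. ∎

**Corollary 1 (ME²).** *Take $q=2$ and a fixed radius. For every $\lambda>0$, the worst-case expected error of ME² is at least a universal constant times $\min\{1,d^2/n\}$. If $W$ is the hard-margin solution, $0<\theta\le1$ and $\operatorname{opt}(P)<\infty$, then*

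$$\mathbb E\operatorname{err}_P\big((1+\theta)W\big)\le\frac{\min\{d(d+1)/2,\ 18d/\theta\}}{n+1},$$

*and this learner is minimax optimal in expectation, up to constants, among $\theta$-admissible learners.*

*Proof.* ME² is admissible for $\theta=1/d$, where $D\ge d^2/2$. This gives the first claim.

Program (2) with $\rho=0$ commutes with rescaling of the $z_i$. Hence (7) and the first bound of Lemma 3 hold for every list with finite $\operatorname{opt}$. Apply them to $n+1$ exchangeable points, and compare with Theorem 2. ∎

The same proof shows that the rescaled minimum-norm solution is optimal in expectation whenever $1+\theta\le q\le1+1/\theta$. For larger $q$ it can be far from optimal. To see this, let $n\ge d$, put mass $1/(2n)$ on each coordinate vector $z=e_j$, and put the rest on a far point. By (4) with $\rho=0$, the solution vanishes on every unseen axis. Every multiple of it therefore has expected error at least $d/(4n)$, although $D$ can be of order one. The bias $\rho$ in (2) removes this loss.

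Finally, we return to the case of several positive examples.

**Corollary 2.** *Consider $p$ fixed centers, distributions with finite $\operatorname{opt}$ at each center, and learners that are $\theta$-admissible at each center. The minimax expected mass of the union of the $p$ ellipsoids is $O(\min\{1,pD/n\})$. It has exactly this order when the centers are at pairwise distances at least two.*

*Proof.* The upper bound is the sum of the bounds of Theorem 1.

For the lower bound, the open unit balls around the centers are disjoint, and each contains its own ellipsoid. Place an independent copy of the construction of Proposition 2 in each ball, with $m$ as in Theorem 2 and $\varepsilon=\min\{1/p,\ c_0m/(256n)\}$. The proof applies to each ball after conditioning also on the directions in the other balls. Adding the $p$ expectations gives the claim.

If $m<96/c_0$, use instead one atom of mass $\min\{1/p,1/(2n)\}$ in each ball. A sample that misses a ball forces $W=0$ there, by admissibility for its own empirical distribution. ∎

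## 5. Conclusion

For a fixed radius and separable negatives, we have determined the best possible false-alarm guarantee for near-maximal excluding ellipsoids, under every Schatten penalty with $1\le q<\infty$ and every tolerance $0<\theta\le1$. Under the Frobenius penalty, rescaling the hard-margin ME² solution already reaches the limit in expectation. Moving toward the trace norm can cost a further factor $1/\theta$, while large exponents can remove the dependence on the dimension.

Our results do not cover a learned radius or the recall on the positive class. It would also be interesting to find the analogue of (1) for an arbitrary unitarily invariant norm.
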